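\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{tech}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}_X}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large\bf A short proof of a corrected rate theorem for nonlinear global Fr\'echet regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nonlinear global Fr\'echet regression predicts a response in a metric space by minimizing a kernel ridge estimate of an expected squared distance. Bhattacharjee, Li and Xue state that, under entropy conditions, quadratic curvature and smoothness of order $0<\beta\le1$, the estimator with ridge parameter $\eps_n$ converges at the rate $\alpha_n=\eps_n^\beta+\eps_n^{-1}n^{-1/2}$. We give a short argument from the normal equations of ridge regression, with no operator convergence and no preliminary consistency result. The statement in their preprint needs two repairs, as we show by counterexamples. First, a moment condition must be added. Ours holds for every bounded kernel, and with it we obtain $\alpha_n$ for all $\beta\le1/2$. Second, for $\beta>1/2$ the exponent $\beta$ must in general be lowered to $(2+2\beta)/(5+2\beta)$, which is sharp. Under a Lipschitz form of the smoothness condition, which is automatic for Euclidean responses and for finite-rank kernels, the same argument gives $\alpha_n$ for all $\beta\le1$.
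\end{abstract}

\section{Introduction}

Distributions, covariance matrices and networks are examples of random objects: they can be compared through a metric, but they need not form a vector space. \cite{PM} regress such a response $Y\in(\Omega_Y,d_Y)$ on a Euclidean predictor by minimizing a weighted average of squared distances. \cite{BLX}, henceforth BLX, derive the weights from a reproducing kernel Hilbert space (RKHS), so that the dependence may be nonlinear and the predictor may itself be an object. Their target $f_\oplus(x)$ is called the weak conditional Fr\'echet mean. Their main result, Theorem 8, asserts that under a smoothness condition of order $0<\beta\le1$,
\begin{equation}\label{eq:claim}
d_Y(\hat f_\oplus(x),f_\oplus(x))=O_P(\alpha_n),\qquad \alpha_n=\eps_n^\beta+\eps_n^{-1}n^{-1/2}.
\end{equation}

BLX approach \eqref{eq:claim} in five stages: convergence of the covariance operator, uniform convergence of two families of cross-covariance operators, uniform convergence of the regression operators, consistency, and finally the rate. In this work we dispense with the first four. Testing the normal equations of ridge regression against one deterministic weight function turns the sample objective into an ordinary sample mean, up to a remainder that the Cauchy--Schwarz inequality controls. The bias is handled by an inequality between real numbers. The only external tool is the textbook maximal inequality for real-valued empirical processes.

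We do not prove \eqref{eq:claim} under exactly the printed hypotheses, because it is false there. It fails for heavy-tailed kernels (Example \ref{ex:tails}), and it fails for every $\beta>1/2$ even when all moments are finite (Theorem \ref{thm:lower}). After adding a moment condition that all bounded kernels satisfy, we prove \eqref{eq:claim} for $\beta\le1/2$ and obtain the best possible exponent of $\eps_n$ in the bias term for $\beta>1/2$. If smoothness is also imposed in Lipschitz form, we prove \eqref{eq:claim} for all $\beta\le1$ (Theorem \ref{thm:main}). All comments on BLX concern the main text and appendix of the arXiv preprint. We have not seen its supplement or the journal version.

Several ingredients are borrowed. The comparison of sample weights with population weights goes back to \cite{PM}. The view of ridge regression as a weighting estimator is standard in causal inference \citep{HMZ,BDFO}. Absorbing an empirical process into a small quadratic term is the device of \citet[Lemma 4.1]{KP}, and our moment condition is the one used by \cite{BM}. The closest recent work is \cite{SKK}, who bound the integrated risk of a different, spectrally truncated estimator. They place their source condition on normalized differences of squared distances, and our Lipschitz condition is of the same kind.

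Section 2 describes the model and the estimator, Section 3 states the convergence results, and Section 4 gives the counterexamples. Section 5 is a brief discussion. The conditions on the minimizer are listed in Appendix A, and the proofs are in Appendix B.

\section{Weak conditional Fr\'echet mean and its estimation}

\subsection{Kernels and covariance operators}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a random pair $(X,Y)$ in $\Omega_X\times\Omega_Y$, and let $E_n$ denote the sample mean. Let $\kappa$ be a measurable positive definite kernel on $\Omega_X$, with RKHS $(\M,\langle\cdot,\cdot\rangle)$.

\begin{assumption}\label{as:kernel}
$\M$ is separable and $E\kappa(X,X)<\infty$.
\end{assumption}

Fix $x\in\Omega_X$, and put
\[
\mu=E\kappa(\cdot,X),\qquad Z=\kappa(\cdot,X)-\mu,\qquad z=\kappa(\cdot,x)-\mu .
\]
Thus $\langle Z,f\rangle=f(X)-Ef(X)$. The covariance operator is $\Sigma=E(Z\otimes Z)=\sum_j\lambda_j\,\phi_j\otimes\phi_j$, where the $\phi_j$ are orthonormal in $\M$, $\lambda_j>0$ and $\sum_j\lambda_j<\infty$.

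Let $N(u,B)$ be the least number of balls of radius $u$ in $\Omega_Y$ that cover $B$.

\begin{assumption}\label{as:entropy}
$\int_0^1\sqrt{1+\log N(u,\Omega_Y)}\,du<\infty$.
\end{assumption}

In particular, $\Omega_Y$ is separable and has a finite diameter $D$.

\begin{assumption}\label{as:smooth}
For some $0<\beta\le1$, we have $|\cov(\phi_j(X),d_Y^k(Y,y))|\le\lambda_j^{2+\beta}$ for all $j$, all $y\in\Omega_Y$ and $k=1,2$.
\end{assumption}

This is Assumption 10 of BLX, written with an absolute value because the sign of $\phi_j$ is arbitrary. It implies the operator condition stated alongside it, as well as their Assumptions 6 and 7. Our upper bounds use only $k=2$.

\subsection{The target and the estimator}

Write $U(y)=d_Y^2(Y,y)$, $\bar Z=E_nZ$ and $\hat\Sigma=E_n[(Z-\bar Z)\otimes(Z-\bar Z)]$. The target $f_\oplus(x)$ and its Tikhonov-regularized estimator $\hat f_\oplus(x)$ minimize, respectively,
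\begin{align*}
J(y)&=EU(y)+\langle z,\Sigma^\dagger E[ZU(y)]\rangle,\\
J_n(y)&=E_nU(y)+\langle z-\bar Z,(\hat\Sigma+\eps I)^{-1}E_n[(Z-\bar Z)U(y)]\rangle .
\end{align*}
Here $\Sigma^\dagger$ is the Moore--Penrose inverse, and $\eps=\eps_n\in(0,1]$ satisfies
\[
\eps_n\to0,\qquad \eta_n:=\eps_n^{-1}n^{-1/2}\to0 .
\]

We call Assumptions \ref{as:kernel}--\ref{as:smooth} and \ref{as:exist}--\ref{as:curv} the \emph{original assumptions}. They are the hypotheses of Theorem 8 of BLX at the point $x$, except for their Assumption 8. That assumption is the bound of Assumption \ref{as:smooth} with $\beta=0$. We do not need it, and both counterexamples satisfy it.

Throughout, $y_0=f_\oplus(x)$, $\delta(y)=d_Y(y,y_0)$ and $g_y=U(y)-U(y_0)$. By the triangle inequality,
\begin{equation}\label{eq:lip}
|g_y-g_{y'}|\le2D\,d_Y(y,y'),\qquad |g_y|\le2D\,\delta(y).
\end{equation}
The letters $c,C$ denote positive constants that do not depend on $n$ or $y$. The terms $O_P(\cdot)$ and $o_P(\cdot)$ never depend on $y$, and $\|\cdot\|_2$ is the norm of $L_2(P)$.

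\section{Convergence results}

\subsection{Reduction to a fixed weight function}

The weight that drives the proof is
\[
W=1+\langle a,Z\rangle,\qquad a=(\Sigma+\eps I)^{-1}z .
\]
It is a deterministic function of $X$, and directly from the definition,
\begin{equation}\label{eq:W}
EW=1,\qquad E(WZ)+\eps a=z,\qquad E\langle a,Z\rangle^2=\langle a,\Sigma a\rangle\le\|z\|^2/\eps .
\end{equation}
Sample means with a fixed weight obey the following bound.

\begin{lemma}\label{lem:max}
Under Assumptions \ref{as:entropy} and \ref{as:local}, there is a constant $C$ such that, for all $t>0$ and all square-integrable real functions $V$ of $X$,
\[
\Big\|\sup_y\frac{|(E_n-E)(Vg_y)|}{(t+\delta(y))^2}\Big\|_2\le\frac{C\|V\|_2}{t\sqrt n}.
\]
\end{lemma}

To pass from $J_n$ to such a sample mean we add a moment condition.

\begin{assumption}\label{as:moment}
There is a constant $K$ such that $E[\|Z\|^2\langle Z,f\rangle^2]\le K\,E\langle Z,f\rangle^2$ for all $f\in\M$.
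\end{assumption}

This holds for every bounded kernel, including the Gaussian and Laplacian kernels. By the Cauchy--Schwarz inequality it also holds when $Z$ is Gaussian, and when $\M$ is finite-dimensional and $E\kappa(X,X)^2<\infty$.

\begin{proposition}\label{prop:noise}
Under the original assumptions and Assumption \ref{as:moment}, for every deterministic sequence $t=t_n\ge\eta_n$,
\[
|J_n(y)-J_n(y_0)-E(Wg_y)|\le o_P(1)\,(t+\delta(y))^2+O_P(\eta_n)\,(t+\delta(y)).
\]
\end{proposition}

\subsection{The regularization bias}

Assumption \ref{as:smooth} does not make the smoothness norm of $g_y$ proportional to $\delta(y)$. The following optional condition does.

\begin{assumption}\label{as:lipschitz}
$\sum_j\lambda_j^{-2-2\beta}\cov(\phi_j(X),g_y)^2\le C\delta(y)^2$ for all $y\in\Omega_Y$.
\end{assumption}

Without it, the relevant exponent is
\[
\gamma=\begin{cases}(1+2\beta)/4,&\beta\le1/2,\\ (2+2\beta)/(5+2\beta),&\beta>1/2.\end{cases}
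\]
Note that $\gamma\ge\beta$ if and only if $\beta\le1/2$.

\begin{proposition}\label{prop:bias}
Under the original assumptions,
\[
|J(y)-J(y_0)-E(Wg_y)|\le C\eps^\gamma(\eps^\gamma+\delta(y)).
\]
If Assumption \ref{as:lipschitz} also holds, the left side is at most $C\eps^\beta\delta(y)$.
\end{proposition}

\subsection{Rate of convergence of the estimator}

\begin{theorem}\label{thm:main}
Suppose that the original assumptions and Assumption \ref{as:moment} hold.
\begin{enumerate}
\item We have $d_Y(\hat f_\oplus(x),f_\oplus(x))=O_P(\eps_n^\gamma+\eps_n^{-1}n^{-1/2})$. In particular, \eqref{eq:claim} holds for every $\beta\le1/2$.
\item If Assumption \ref{as:lipschitz} also holds, then \eqref{eq:claim} holds for every $\beta\le1$.
\end{enumerate}
\end{theorem}

For $\beta<1/2$, the bias term in part 1 is of smaller order than the one in \eqref{eq:claim}. The next result is not needed for Theorem \ref{thm:main}. It covers unbounded kernels for which only ordinary moments are known.

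\begin{proposition}\label{prop:moments}
In Theorem \ref{thm:main}, Assumption \ref{as:moment} may be replaced by $E\kappa(X,X)^3<\infty$ in part 1, and by $E\kappa(X,X)^2<\infty$ in part 2.
\end{proposition}

\begin{corollary}\label{cor:finite}
Suppose that the original assumptions hold and $E\kappa(X,X)^2<\infty$. If $\Sigma$ has finite rank, or if $\Omega_Y$ is isometric to a subset of some $\mathbb R^m$, then Assumption \ref{as:lipschitz} is automatic and \eqref{eq:claim} holds for every $\beta\le1$.
\end{corollary}

The corollary covers linear and polynomial kernels on Euclidean predictors. It also covers correlation matrices and graph Laplacians as responses under the Frobenius metric.

\section{Counterexamples to the uncorrected statement}

We first show that, for every $\beta$, some moment condition beyond Assumption \ref{as:kernel} is needed.

\begin{example}\label{ex:tails}
Choose $q\in(1,2)$ with $1-1/q<\beta/4$. Let $X$ be real and symmetric, with $P(X^2>u)=u^{-q}$ for $u\ge1$. Take $\kappa(x,x')=xx'$, $\Omega_Y=[-\frac12,\frac12]$, $Y=\frac12\sign X$, $x=1$ and $\eps_n=n^{-1/4}$. The only eigenvalue is $\lambda_1=EX^2>1$, and the covariances in Assumption \ref{as:smooth} are at most $E|X|\le\lambda_1$ in absolute value. Moreover $J(y)-J(y_0)=(y-y_0)^2$, where $y_0=E(XY)/\lambda_1\in(0,\frac12)$, and $J_n$ is also a monic quadratic. Hence the original assumptions hold, and
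\[
\hat f_\oplus(1)=E(XY)/E_nX^2+O_P(n^{-1/4}).
\]
The variable $n^{1-1/q}(E_nX^2-\lambda_1)$ has a nondegenerate $q$-stable limit \citep[Section XVII.5]{F}. The error is therefore of exact order $n^{-(1-1/q)}$, which exceeds $\alpha_n\asymp n^{-\beta/4}$.
\end{example}

The second obstruction comes from the bias, and it persists when all moments are finite.

\begin{theorem}\label{thm:lower}
Let $1/2<\beta\le1$ and $\gamma<\gamma'<(3+2\beta)/(5+2\beta)$. There are a model and a point $x$ that satisfy the original assumptions and Assumption \ref{as:moment}, with all moments of $\kappa(X,X)$ finite, such that for some $c>0$,
\[
P\big\{d_Y(\hat f_\oplus(x),f_\oplus(x))>c\,\eps_n^{\gamma'}\big\}\to1
\qquad\text{whenever }\eta_n=o(\eps_n^{\gamma'}).
\]
\end{theorem}

Since $\gamma<\beta$ here, we may take $\gamma'<\beta$. Then \eqref{eq:claim} fails even for $\eps_n=n^{-1/(2+2\beta)}$, the choice that minimizes the order of $\alpha_n$.

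\section{Discussion}

A prediction at one point involves only one linear functional of the regression operator. This is why a single weight $W$ can take the place of operator convergence. The threshold $\beta=1/2$ also has a simple source. Assumption \ref{as:smooth} makes the bias of the objective uniformly $O(\eps^{\min(1,\beta+1/2)})$, and quadratic curvature takes a square root. To reach $\eps^\beta$ beyond the threshold, one needs more information on how the bias vanishes near $y_0$, which Assumption \ref{as:lipschitz} supplies. We do not claim that our moment conditions are the weakest possible, or that the term $\eps_n^{-1}n^{-1/2}$ is sharp.

\appendix
\section{Technical assumptions on the minimizer}

The following are Assumptions 11--13 of BLX, with curvature exponent $2$ as in their Theorem 8. Let $B_\rho=\{y:\delta(y)<\rho\}$.

\begin{tech}\label{as:exist}
$J$ has a unique minimizer $y_0$, and $J_n$ almost surely has a unique minimizer. For each $\rho>0$, $\inf_{\delta(y)>\rho}J(y)>J(y_0)$.
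\end{tech}

\begin{tech}\label{as:local}
$H(\rho):=\int_0^1\sqrt{1+\log N(u\rho,B_\rho)}\,du$ stays bounded as $\rho\to0$.
\end{tech}

\begin{tech}\label{as:curv}
$J(y)-J(y_0)\ge c\,\delta(y)^2$ on a neighborhood of $y_0$.
\end{tech}

\section{Proofs}

\subsection{The rate theorem}

\begin{proof}[Proof of Lemma \ref{lem:max}]
We use the maximal inequality of \citet[Theorem 2.14.1]{VW}. For a countable class $\mathcal F$ of measurable functions with envelope $F$,
\[
\Big\|\sup_{f\in\mathcal F}|(E_n-E)f|\Big\|_2\le\frac{C\|F\|_2}{\sqrt n}\,\sup_Q\int_0^1\sqrt{1+\log N_Q(u)}\,du .
\]
Here $C$ is universal, $N_Q(u)$ is the $L_2(Q)$ covering number of $\mathcal F$ at radius $u\|F\|_{L_2(Q)}$, and $Q$ ranges over discrete probability measures with $\|F\|_{L_2(Q)}>0$.

Apply this to $\{Vg_y:y\in B_\rho\}$ with $F=2D\rho|V|$. By continuity, a countable dense set of points $y$ suffices. By \eqref{eq:lip}, the integral is at most $H(\rho)$. This is bounded for $\rho$ below some $\rho_0$ by Assumption \ref{as:local}. It is bounded for $\rho\ge\rho_0$ by Assumption \ref{as:entropy}, since then $N(u\rho,B_\rho)\le N(u\rho_0,\Omega_Y)$. So the supremum over $B_\rho$ has norm at most $C\rho\|V\|_2n^{-1/2}$ for all $\rho>0$. Every $y$ satisfies $2^{k-1}t\le t+\delta(y)<2^kt$ for some $k\ge1$. Hence the norm in the lemma is at most
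\[
\sum_{k\ge1}\frac{C\,2^kt\,\|V\|_2\,n^{-1/2}}{(2^{k-1}t)^2}=\frac{4C\|V\|_2}{t\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
The ridge criterion $E_n(g_y-b-\langle r,Z\rangle)^2+\eps\|r\|^2$ is minimized by
\[
\hat r_y=(\hat\Sigma+\eps I)^{-1}E_n[(Z-\bar Z)g_y],\qquad \hat b_y=E_ng_y-\langle\hat r_y,\bar Z\rangle ,
\]
so $J_n(y)-J_n(y_0)=\hat b_y+\langle\hat r_y,z\rangle$. The normal equation in the direction $(1,a)$ is
\[
E_n[W(g_y-\hat b_y-\langle\hat r_y,Z\rangle)]=\eps\langle\hat r_y,a\rangle .
\]
By the first two relations in \eqref{eq:W}, this can be rewritten as
\begin{equation}\label{eq:key}
J_n(y)-J_n(y_0)=E_n(Wg_y)-\hat b_y\,(E_n-E)W-\langle\hat r_y,(E_n-E)(WZ)\rangle .
\end{equation}

Comparing the criterion with its value at $(0,0)$ gives $\|\hat r_y\|\le2D\eps^{-1/2}\delta(y)$. Since $\|\bar Z\|=O_P(n^{-1/2})$, also $|\hat b_y|\le O_P(1)\delta(y)$. By \eqref{eq:W} we have $EW^2\le C/\eps$, and Assumption \ref{as:moment} gives $E\|WZ\|^2\le C/\eps$. By Chebyshev's inequality, $(E_n-E)W$ and $(E_n-E)(WZ)$ are therefore $O_P((n\eps)^{-1/2})$. So the last two terms of \eqref{eq:key} are bounded by $O_P(\eta_n)\delta(y)$.

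Finally, $\|W\|_2/(t\sqrt n)\le C\eps^{1/2}\to0$, and Lemma \ref{lem:max} gives $|(E_n-E)(Wg_y)|\le o_P(1)(t+\delta(y))^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Put $c_j=\cov(\phi_j(X),g_y)$. The vector $E(Zg_y)$ is orthogonal to $\ker\Sigma$, so it equals $\sum_jc_j\phi_j$, and
\begin{equation}\label{eq:bias}
J(y)-J(y_0)-E(Wg_y)=\sum_j\langle z,\phi_j\rangle\,\frac{\eps}{\lambda_j+\eps}\,\frac{c_j}{\lambda_j}.
\end{equation}
The variables $\lambda_j^{-1/2}\langle Z,\phi_j\rangle$ are orthonormal in $L_2(P)$. Bessel's inequality and Assumption \ref{as:smooth} give, respectively,
\begin{equation}\label{eq:two}
\sum_j\lambda_j^{-1}c_j^2\le4D^2\delta(y)^2,\qquad \sum_j\lambda_j^{-3-2\beta}c_j^2\le4\sum_j\lambda_j .
\end{equation}
For all $\lambda>0$,
\[
\frac{\eps}{\lambda+\eps}\le\eps^\gamma\lambda^{1/2}+\eps^{2\gamma}\lambda^{-\beta-1/2}.
\]
Indeed, if $\beta\le1/2$, the left side is at most $(\eps/\lambda)^{\beta+1/2}$, which is the second term. If $\beta>1/2$, then $\eps/\lambda$ is at most the first term when $\lambda\ge\eps^{2/(5+2\beta)}$, and at most the second otherwise. Inserting this in \eqref{eq:bias} and applying the Cauchy--Schwarz inequality with \eqref{eq:two} proves the first claim. For the second, use $\eps/(\lambda+\eps)\le(\eps/\lambda)^\beta$ and Assumption \ref{as:lipschitz} instead.
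\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $t=\eps^\gamma+\eta_n$ in part 1 and $t=\alpha_n$ in part 2. Put $\hat y=\hat f_\oplus(x)$ and $R=t+\delta(\hat y)$. Since $D<\infty$, Assumptions \ref{as:exist} and \ref{as:curv} give $J(y)-J(y_0)\ge c\,\delta(y)^2$ on all of $\Omega_Y$. As $J_n(\hat y)\le J_n(y_0)$, the two propositions yield
\[
c\,\delta(\hat y)^2\le\{J(\hat y)-J(y_0)\}-\{J_n(\hat y)-J_n(y_0)\}\le o_P(1)R^2+O_P(t)R .
\]
Now $R^2\le\delta(\hat y)^2+2tR$. Hence $(1-o_P(1))R\le O_P(t)$, that is, $R=O_P(t)$.
\end{proof}

\subsection{The extensions}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Assumption \ref{as:moment} was used only for the last term of \eqref{eq:key}. It suffices to bound that term by $O_P(\eta_n)(t+\delta(y))$, with $t$ as in the preceding proof. Let $r_y=\Sigma^\dagger E(Zg_y)$. Then
\[
(\hat\Sigma+\eps I)(\hat r_y-r_y)=(E_n-E)(Zg_y)-\bar ZE_ng_y-(\hat\Sigma-\Sigma+\eps I)r_y .
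\]
Apply Lemma \ref{lem:max}, with $1$ in place of $t$, to each coordinate of $Z$ and sum the squares. This shows that the first term on the right is $O_P(n^{-1/2})$ uniformly in $y$. The same holds for the second term. Since $E\|Z\|^4<\infty$, Chebyshev's inequality in the Hilbert--Schmidt norm gives $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$. Hence $\|\hat r_y\|\le O_P(1)(\eta_n+\|r_y\|)$.

In part 2, $\|r_y\|\le C\delta(y)$ by Assumption \ref{as:lipschitz}. Also $|W|\le1+\|z\|\|Z\|/\eps$, so $\|(E_n-E)(WZ)\|=O_P(\eta_n)$. This gives the required bound.

In part 1, $E\|WZ\|^2\le(EW^2)^{1/2}(EW^2\|Z\|^4)^{1/2}\le C\eps^{-3/2}$, so $\|(E_n-E)(WZ)\|=O_P(\eps^{1/4}\eta_n)$. Splitting $\|r_y\|^2=\sum_j\lambda_j^{-2}c_j^2$ at $\lambda_j=\eps^{1/2}$ and using \eqref{eq:two}, we get $\|r_y\|\le C(\eps^{-1/4}\delta(y)+\eps^{(1+2\beta)/4})$. The bound follows because $\gamma\le(1+2\beta)/4$.
\end{proof}

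\begin{proof}[Proof of Corollary \ref{cor:finite}]
If $\Sigma$ has finite rank, Assumption \ref{as:lipschitz} follows from the first bound in \eqref{eq:two}. If $\Omega_Y\subset\mathbb R^m$, then $c_j=-2\cov(\phi_j(X),Y^\top(y-y_0))$ is linear in $y-y_0$. By the second bound in \eqref{eq:two}, the map $y-y_0\mapsto(\lambda_j^{-1-\beta}c_j)_j$ extends to a linear map from the span of $\Omega_Y-y_0$ into $\ell^2$. This span is finite-dimensional, so the map is bounded, which is Assumption \ref{as:lipschitz}. Now apply Proposition \ref{prop:moments}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Define $p>1$ by $\gamma'=(3+2\beta-1/p)/(5+2\beta)$, and put $\nu=p(3/2+\beta)-1/2$. Then $\nu>3/2$ and $1/\gamma'=1+(p+1/2)/\nu$.

\emph{Step 1: the model.} Take $\Omega_X=\ell^2$ with the linear kernel, and let $\lambda_j=j^{-p}$. Let $X=(\lambda_j^{1/2}\xi_j)_j$ with independent standard normal $\xi_j$, and let $x=(\lambda_j^{1/2})_j$. Since $Z=X$ is Gaussian, all the moment conditions hold. For $m\ge1$, put
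\[
N_m=4^m,\qquad \delta_m=\tfrac14\,3^{-p(3/2+\beta)}N_m^{-\nu},\qquad S_m=\sign\sum_{j=N_m+1}^{2N_m}(\xi_{j+N_m}-\xi_j).
\]
Call $\{N_m+1,\dots,3N_m\}$ the $m$th block. The blocks are disjoint. Let $S_0$ be an independent fair sign, and set $\delta_0=0$.

The space $\Omega_Y$ consists of all sign sequences $\sigma=(\sigma_m)_{m\ge0}$ and further points $y_0,y_1,\dots$, with
\begin{gather*}
d_Y(\sigma,\sigma')=\tfrac34|\sigma_0-\sigma_0'|+\sum_{m\ge1}\delta_m|\sigma_m-\sigma_m'|,\\
d_Y(\sigma,y_m)=1+\delta_m\sigma_m,\qquad d_Y(y_l,y_m)=\delta_l+\delta_m\quad(l\ne m).
\end{gather*}
We have $\sum_m\delta_m\le1/8$, and $\delta_{m+1}\le\delta_m/8$ for $m\ge1$. All distances are at most $7/4$, while $d_Y(\sigma,y_m)$ is at least $7/8$ and is $1$-Lipschitz in each argument. So $d_Y$ is a metric, and the space is compact. For $u,\rho\le1$ we have $N(u,\Omega_Y)\le C/u$ and $N(u\rho,B_\rho)\le C\log(e/u)$, where $B_\rho$ is centered at $y_0$. Thus both entropy conditions hold. The response is $Y=(S_m)_{m\ge0}$.

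\emph{Step 2: smoothness and curvature.} In the $m$th block, $E(\xi_jS_m)$ equals $-(\pi N_m)^{-1/2}$ on the first half and $(\pi N_m)^{-1/2}$ on the second. Let $F=d_Y^k(Y,y)$ with $k\in\{1,2\}$. Write $F=F_0+S_mF_1$, where $F_0$ and $F_1$ depend only on the other signs. As $F$ is $4$-Lipschitz in $Y$, we have $|F_1|\le4\delta_m$. For $j$ in the block, $E(\xi_jF)=E(\xi_jS_m)EF_1$, so
\[
|\cov(\phi_j(X),F)|\le4\lambda_j^{1/2}\delta_mN_m^{-1/2}=\lambda_j^{1/2}(3N_m)^{-p(3/2+\beta)}\le\lambda_j^{2+\beta}.
\]
Outside the blocks the covariance vanishes. This verifies Assumption \ref{as:smooth}.

For $k=2$ we have $J(y)=EF+\sum_jE(\xi_jF)=EF$, since each block sums to zero. Thus $J(y_m)=1+\delta_m^2$ and $J(\sigma)\ge9/8$. So $f_\oplus(x)=y_0$, and $J(y)-J(y_0)\ge\delta(y)^2/8$ for all $y$.

\emph{Step 3: uniqueness of the estimator.} A minimizer exists by compactness. Write $J_n(y)=\sum_iw_id_Y^2(Y_i,y)$, where
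\[
nw_i=1+\langle x-\bar X,(\hat\Sigma+\eps I)^{-1}(X_i-\bar X)\rangle .
\]
Let $\Pi$ be the projection onto the infinitely many coordinates outside the blocks. The Gaussian vector $\Pi\bar X$ is independent of $T=(Y_i,X_i-\Pi\bar X)_{i\le n}$, so $w$ is Gaussian given $T$. Almost surely, the $\Pi X_i$ are linearly independent. Then for every nonconstant $v\in\mathbb R^n$, the vector $h=(\hat\Sigma+\eps I)^{-1}\sum_iv_i(X_i-\bar X)$ is a nonzero combination of the $X_i$. Hence $\Pi h\ne0$, and $v^\top w$ has positive conditional variance. So, given $T$, $w$ has a density on the hyperplane $\sum_iw_i=1$.

The function $\psi(w)=\min_y\sum_iw_id_Y^2(Y_i,y)$ is concave and positively homogeneous on $\mathbb R^n$. It is therefore differentiable at almost every point of that hyperplane. At such a point, every minimizer satisfies $d_Y^2(Y_1,y)=\partial\psi/\partial w_1$. This determines $y$. Indeed, the distances from $Y_1$ to the sign sequences are distinct numbers in $[0,\frac14]\cup[\frac32,\frac74]$, and those to the $y_m$ are distinct numbers in $[\frac78,\frac98]$. All the original assumptions are now verified.

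\emph{Step 4: the error.} Here $W=1+\sum_j\lambda_j(\lambda_j+\eps)^{-1}\xi_j$ and $g_{y_m}=\delta_m^2+2\delta_mS_m$. For $m\ge1$ and $N=N_m$, it follows that $E(Wg_{y_m})=\delta_m^2-2\delta_mb_m$, where
\[
b_m=\frac1{\sqrt{\pi N}}\sum_{j=N+1}^{2N}\frac{\eps(\lambda_j-\lambda_{j+N})}{(\lambda_j+\eps)(\lambda_{j+N}+\eps)} .
\]
We always have $b_m\le C\eps N^{p+1/2}$, and $b_m\ge c\,\eps N^{p+1/2}$ if $\eps\le N^{-p}$. Put $t=\eps^{\gamma'}$, $u_m=\delta_m/t$ and $\theta=2-1/\gamma'\in(0,1)$. Since $\eps\delta_mN^{p+1/2}$ is a constant multiple of $t^2u_m^\theta$,
\begin{equation}\label{eq:sandwich}
-Cu_m^\theta\le t^{-2}E(Wg_{y_m})\le u_m^2-c\,u_m^\theta ,
\end{equation}
where the upper bound requires $\eps\le N_m^{-p}$. As $\eta_n=o(t)$, Proposition \ref{prop:noise} gives $J_n(y)-J_n(y_0)=E(Wg_y)+o_P(t^2)$ uniformly over $\delta(y)\le t$.

Fix $u\in(0,1)$ with $u^{2-\theta}\le c/2$. For large $n$, some $m\ge1$ has $4^{-\nu}u<u_m\le u$. For this $m$ we have $N_m^{-p}\asymp\eps^{2/(5+2\beta)}$, which eventually exceeds $\eps$. So \eqref{eq:sandwich} gives
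\[
\min_yJ_n(y)-J_n(y_0)\le-(c_1+o_P(1))t^2,\qquad c_1=c\,(4^{-\nu}u)^\theta/2 .
\]
Choose $c_2\in(0,1)$ with $Cc_2^\theta\le c_1/2$. Every $y$ with $\delta(y)\le c_2t$ is one of the $y_m$, so \eqref{eq:sandwich} gives $J_n(y)-J_n(y_0)\ge-(c_1/2+o_P(1))t^2$ uniformly over these points. With probability tending to one, none of them minimizes $J_n$.
\end{proof}

\end{document}
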